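# STRONGLY STATIONARY LIMITS OF A RELAXATION-PENALIZATION SCHEME FOR AMERICAN PUTS WITH POINTWISE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification of a local volatility from American put prices is considered for one asset without dividends, on a truncated price interval, with interest rate $r\ge0$ and $H^1(0,T;H^2)$-regularization. The misfit is any $C^1$-functional on the continuous functions, so that pointwise quotes are admitted. Every sequence of Karush–Kuhn–Tucker points of the relaxation-penalization scheme of Hintermüller and Tber is shown to have a subsequence converging to a strongly stationary point. The volatilities and the adjoint states converge strongly. Neither a coupling of the two parameters of the scheme nor a decay assumption on its multipliers is needed. In particular, the uniform bound on the adjoint states which those authors left open is obtained. Their decay assumption is shown to fail if $r>0$ and a single observed price exceeds the calibrated one.

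**Key words.** American options, calibration, MPECs, strong stationarity, measure data, Kato inequality

**AMS subject classifications.** 35R35, 35R30, 49K20, 90C33

## 1. Introduction

The holder of an American put may sell an asset at the strike $K$ at any time up to maturity. Let $t$ be the time to maturity, $x$ the asset price, $r\ge0$ the interest rate, and $\sigma(t,x)$ the local volatility. With $u=\sigma^2x^2/2$ and $P_0=(K-x)^+$, the price $P$ solves

$$\min\{P_t-uP_{xx}-rxP_x+rP,\;P-P_0\}=0,\qquad P(0,\cdot)=P_0. \tag{1.1}$$

Fitting $u$ to observed prices is a mathematical program with equilibrium constraints (MPEC). Such programs have several notions of stationarity, among which C-stationarity is weaker than strong stationarity [14, 15].

Hintermüller and Tber [9], building on [3, 8], approximate this MPEC as follows. The complementarity product is allowed to be at most $\alpha_\gamma$, the constraint $P\ge P_0$ is penalized with a parameter $\gamma$, and the slack variable is confined to an $L^2$-ball. Their main result [9, Thm. 5.2] states that stationary points of the approximating problems accumulate at points of C-stationary type. It concerns $r=0$ and an $L^2$-misfit, and it assumes

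$$\frac1{\alpha_\gamma\sqrt\gamma}\le C,\qquad \kappa_\gamma\gamma\le C, \tag{1.2}$$

where $\kappa_\gamma$ is the multiplier of the ball constraint. Market data, however, are point values of $P$. For these the passage to the limit is left open in [9, section 8.1], because the adjoint equation has Dirac data and no monotone structure.

We settle this question and strengthen the conclusion. Our main result, Theorem 5.7, has the following features.

- It admits every $C^1$-misfit on the continuous functions. Section 6 extends it to finitely many strikes and maturities.
- It holds for all $r\ge0$. This matters because the exercise region is empty when $r=0$.
- Both assumptions in (1.2) are removed. For a pointwise observation they can be incompatible (Proposition 6.2).
- The limits are strongly stationary, although the control is a coefficient subject to constraints. The controls and adjoint states converge strongly.

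The closest work on the calibration problem is due to Achdou [1]; see also [2]. He derives optimality conditions for minimizers by penalizing (1.1) itself, and he studies the exercise boundary and the differentiability of the cost. Our sections 2 and 3 overlap with that analysis. We give proofs because a uniform version is needed, but our contribution lies in section 5. Penalization of the variational inequality is also used for elliptic problems in [16] and, with point tracking, in [5]. With that approach the extra term in the adjoint equation has a favorable sign, which is what the present scheme lacks. Strong stationarity of minimizers for parabolic obstacle problems with distributed controls is studied in [6].

Our substitute for the missing sign is an approximate form of Kato's inequality [10] for the adjoint states (Proposition 5.6). Its proof uses truncations as in Boccardo and Gallouët [4] and a variant of the Fisher information computation of McKean [13].

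Section 2 collects the properties of the forward model. Section 3 formulates the inverse problem and characterizes strong stationarity. The approximating problems are introduced in section 4, and their limit is studied in section 5. Section 6 treats several options and the assumptions (1.2).

## 2. Forward model

Let $0<\underline x<K<\bar x$, $\Omega=(\underline x,\bar x)$, and $Q=(0,T)\times\Omega$. We impose $P=P_0$ on the parabolic boundary $\partial_pQ$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, $\|\cdot\|_s$ for the norm of $L^s(Q)$, and $\mathcal M=C(\bar Q)^*$. Integrals without a domain are taken over $Q$, and $s^\pm=\max(0,\pm s)$. As in [9], let

$$\mathcal U=H^1(0,T;H^2(\Omega)),\qquad U_{ad}=\{u\in\mathcal U:\ \underline u\le u\le\bar u,\ |u_x|\le M\},$$

with $0<\underline u<\bar u$. The space $\mathcal U$ embeds compactly in $C(\bar Q)$. So does

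$$\mathcal Y=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega)),$$

and $v\mapsto v_x$ is compact from $\mathcal Y$ into $L^4(Q)$. Let $\mathcal Y_0=\{v\in\mathcal Y: v=0\text{ on }\partial_pQ\}$.

Fix $\tau\ge1+(M+r\bar x)^2/(2\underline u)$. For $u\in U_{ad}$ put $c=r+\tau$, $b=u_x-rx$, and

$$Lv=L(u)v=v_t-uv_{xx}-rxv_x+cv=v_t-(uv_x)_x+bv_x+cv.$$

By the choice of $\tau$,

$$(Lv,v)\ge\tfrac{\underline u}2\|v_x\|^2+\|v\|^2\qquad\forall v\in\mathcal Y_0. \tag{2.1}$$

Unless stated otherwise, constants $C$ depend on the fixed data but not on $u\in U_{ad}$ or $\gamma$.

**Lemma 2.1.**

(i) *$L:\mathcal Y_0\to L^2(Q)$ has an order-preserving inverse $G=G(u)$, and $\|Gh\|_{\mathcal Y}\le C\|h\|$. The same holds with homogeneous Neumann conditions on the lateral boundary. If $v\in\mathcal Y_0$ and $Lv=0$ a.e. outside a set $E$, then $\|v\|_\infty\le\sup_E|v|$.*

(ii) *The weak solution of $LH=f_0+\partial_xf_1$ with $H=0$ on $\partial_pQ$ is continuous and satisfies $\|H\|_\infty\le C(\|f_0\|_{7/4}+\|f_1\|_4)$.*

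(iii) *If $v\ge0$ and $Lv\le h$ weakly in $Q_\ell=(t_0-\ell^2,t_0]\times(x_0-\ell,x_0+\ell)$, $\ell\le1$, then*
$$\sup_{Q_{\ell/2}}v\le C\big(\ell^{-3}\|v\|_{L^1(Q_\ell)}+\ell^{1/2}\|h\|_{L^2(Q_\ell)}\big).$$

(iv) *$\|v\|_\infty\le C\|v_x\|^{6/13}\|v\|_{\mathcal Y}^{7/13}$ for all $v\in\mathcal Y_0$.*

*Proof.* Assertions (i)–(iii) are classical; see [11, Chap. III] and [12, Chap. VI]. The bound in (i) results from testing with $v_{xx}$, so it involves no time derivative of $u$.

For (iv), let $v_n(t)$ be the sine coefficients of $v(t,\cdot)$. Then $\sum nv_n^2\le C\|v_x\|\|v_t\|$ and $\sum n^2v_n^2\le C\|v\|_{\mathcal Y}^2$ for all $t$. It remains to note that
$$\sum|v_n|\le C\Big(\sum n^{14/13}v_n^2\Big)^{1/2}\le C\Big(\sum nv_n^2\Big)^{6/13}\Big(\sum n^2v_n^2\Big)^{1/26}.\qquad\square$$

For $k>0$ we use the convex $C^{1,1}$-function $\beta_k$ defined by $\beta_k(0)=0$ and $\beta_k'(s)=\min\{1,(s-k)^+/k\}$. It satisfies

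$$0\le s^+-\beta_k\le2k,\qquad 0\le s\beta_k'-\beta_k\le2k,\qquad s^2\beta_k''\le4k,\qquad L\beta_k(v)\le\beta_k'(v)Lv\quad(v\in\mathcal Y). \tag{2.2}$$

We introduce the variables
$$y=e^{-\tau t}(P-P_0),\qquad \hat y=y+e^{-\tau t}(x-K)^+,\qquad g=rKe^{-\tau t}.$$
The *state* of a pair $(u,\xi)\in U_{ad}\times L^2(Q)$ is the solution $y$ of

$$\hat y\in\mathcal Y,\qquad L(u)\hat y=\xi-g,\qquad y=0\ \text{ on }\partial_pQ. \tag{2.3}$$

It obeys $\|\hat y\|_{\mathcal Y}\le C(1+\|\xi\|)$. The function $e^{-\tau t}P=\hat y+e^{-\tau t}(K-x)$ solves $L(e^{-\tau t}P)=\xi$. If $\xi\ge0$, it is therefore positive in $(0,T]\times\Omega$, and

$$-K\le y\le\hat y,\qquad y^-=\hat y^-,\qquad \{y=0\}=\{\hat y=0\}\subset\{x<K\}\ \text{ within }(0,T]\times\Omega. \tag{2.4}$$

Problem (1.1) consists of (2.3) and

$$y\ge0,\qquad\xi\ge0,\qquad(\xi,y)=0. \tag{2.5}$$

By (2.4) this is the obstacle problem for $\hat y$ with obstacle zero and bounded right-hand side. It has exactly one solution $(y,\xi)=(S(u),\Xi(u))$; see [1] or [7, Chap. 1]. We set
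$$\mathcal A=\{(t,x)\in(0,T]\times\Omega:y=0\},\qquad Z=\mathcal A\cup\partial_pQ,\qquad D=\bar Q\setminus Z.$$
Since $L\hat y=0$ a.e. on $\mathcal A$, we have $\Xi(u)=g1_{\mathcal A}$. If $r=0$, the strong maximum principle gives $\mathcal A=\emptyset$.

**Lemma 2.2.** *If $u_n\to u$ uniformly in $U_{ad}$, the solutions of (2.3), (2.5) satisfy $\hat y_n\to\hat y$ in $\mathcal Y$ and $1_{\mathcal A_n}\to1_{\mathcal A}$ in $L^2(Q)$.*

*Proof.* Boundedness and uniqueness give $\hat y_n\rightharpoonup\hat y$ and $g1_{\mathcal A_n}\rightharpoonup g1_{\mathcal A}$. Indicator functions that converge weakly to an indicator function converge strongly. Now use Lemma 2.1(i). $\square$

**Lemma 2.3.** *Let $r>0$, $y=S(u)$, and $V=\hat y_x$. There is a continuous $s:(0,T]\to[\underline x,K)$ with $\mathcal A=\{\underline x<x\le s(t)\}$. In $(0,T]\times\Omega$, the function $V$ is continuous and $V_x\in L^4_{loc}$. Moreover, $V=0$ on $\mathcal A$, and*

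$$V>0,\qquad V_t-(uV_x)_x-rxV_x+\tau V=0\qquad\text{in }D. \tag{2.6}$$

*Proof.* The regularity follows from interior $W^{2,1}_4$-estimates, and the equation follows by differentiation.

We first show $V\ge0$. The function $f=e^{\tau t}\hat y$ is constant in time at $\underline x$ and at $\bar x$, and
$$f_t-uf_{xx}-rxf_x+r(f+K)=e^{\tau t}\xi.$$
Multiply by $w_x$, where $w=(f_x)^-$. We have $\xi f_{xx}=0$ a.e., $w(0,\cdot)=0$, and $w(t,\underline x)=0$. Hence
$$\frac12\frac d{dt}\int_\Omega w^2+\int_\Omega\big(uw_x^2+rxww_x+rw^2\big)+r\bar x\,w(t,\bar x)=0,$$
and Gronwall's lemma gives $w=0$.

Thus $\mathcal A$ has the stated form with $s$ upper semicontinuous. If $V$ vanished at a point $(t,x)\in D$, Harnack's inequality would give $V(t,\cdot)=0$ on $(s(t),\bar x)$. This contradicts $\hat y(t,\bar x)>0$.

For lower semicontinuity, let $\underline x<x_0<x_1<s(t_0)$. For small $\varepsilon>0$, the function $\Phi=\varepsilon((x-x_0)^+)^2$ satisfies $L\Phi\ge-g$. Choose $\delta\in(0,t_0)$ such that $\hat y(t,x_1)\le\Phi(x_1)$ for $|t-t_0|\le\delta$. If $s<x_1$ on $[t_0-\delta,t_0)$, Harnack's inequality gives $V(t_0,x)>0$ for $x>x_1$, which is false. So $s(t_1)\ge x_1$ for some $t_1\in[t_0-\delta,t_0)$. On $\{\hat y>\Phi\}$ we have $L\hat y=-g\le L\Phi$. Comparison yields $\hat y\le\Phi$ for $t_1\le t\le\min(t_0+\delta,T)$ and $x\le x_1$. Hence $s\ge x_0$ near $t_0$. $\square$

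## 3. Least-squares formulation

Let $\nu>0$ and let $F:C(\bar Q)\to\mathbb R$ be continuously Fréchet differentiable. We consider

$$\min\ J(y,u)=F(y)+\frac\nu2\|u\|_{\mathcal U}^2\quad\text{subject to }u\in U_{ad},\ (2.3),\ (2.5). \tag{P}$$

Both misfits of [9] are included, namely
$$\tfrac12\|y-y_d\|^2+\tfrac12\|y(T)-y_T\|^2_{L^2(\Omega)}\qquad\text{and}\qquad\tfrac12\big(y(T,x_{obs})-y_d\big)^2.$$

**Definition 3.1.** A feasible point $(y,u,\xi)$ of (P) is *strongly stationary* if there are $p\in L^2(Q)$ and $\vartheta\in\mathcal M$ with

$$(p,L(u)v)=\langle F'(y)+\vartheta,v\rangle\qquad\forall v\in\mathcal Y_0, \tag{3.1}$$
$$\nu\langle u,\tilde u-u\rangle_{\mathcal U}+\big(p,(\tilde u-u)\hat y_{xx}\big)\ge0\qquad\forall\tilde u\in U_{ad}, \tag{3.2}$$
$$p=0\ \text{ a.e. on }\mathcal A,\qquad|\vartheta|(\bar Q\setminus\mathcal A)=0. \tag{3.3}$$

These conditions imply the usual sign conditions on the biactive set. Indeed, $p$ vanishes on all of $\mathcal A$. By Lemma 2.3, every $v\in\mathcal Y_0$ with $v\xi=0$ a.e. vanishes on $\mathcal A$, so that $\langle\vartheta,v\rangle=0$.

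In the rest of this section $u\in U_{ad}$ and $y=S(u)$ are fixed, and constants may depend on them. The next lemma is a barrier argument in the manner of Bouligand, with a barrier built from $V$.

**Lemma 3.2.** *Let $0\le z_n\in C(\bar Q)\cap H^1(Q)$ vanish on $\partial_pQ$ and satisfy $Lz_n\le h_n$ weakly, where $h_n\ge0$ is bounded in $L^2(Q)$. If $z_n\to0$ in $L^1(\mathcal A)$, then $z_n(\zeta_n)\to0$ whenever $\zeta_n\to\zeta\in Z$.*

*Proof.* We have $z_n\le Gh_n$, and the $Gh_n$ are bounded and equicontinuous. This settles the case $\zeta\in\partial_pQ$.

Let $\zeta\in\mathcal A$ and $\varepsilon>0$. Choose a rectangle $B=(t_1,T]\times(x_1,x_2)\ni\zeta$, with closure in $(0,T]\times\Omega$, such that all $z_n\le\varepsilon$ on $\partial_pB$. For small $\delta>0$, write $f^\delta(t,x)=f(t,x+\delta)$. For $\eta>0$ put
$$\Phi(s)=1-e^{-s/\eta},\qquad w=\Phi(V^\delta),\qquad E=B\cap\{0<V^\delta<\eta\}.$$
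We have $(\Phi')^2\le|\Phi''|$ and $s\Phi'\le1$. So (2.6) and Young's inequality give, in $E$,
$$Lw=\Phi'\cdot\big((r(x+\delta)+b)V^\delta_x-\tau V^\delta\big)+u^\delta|\Phi''|(V_x^\delta)^2+cw+\partial_xf_1\ge-C+\partial_xf_1.$$
Here $C$ is independent of $\eta$ and $\delta$, and $f_1=(u^\delta-u)w_x1_B$ satisfies $\|f_1\|_4\le C_B\delta/\eta$.

Let $A=2\sup_n\|z_n\|_\infty$, and let $H_n$ solve $LH_n=(h_n+AC)1_E-A\partial_xf_1$ with zero data on $\partial_pQ$. By Lemma 2.1(ii),
$$\|H_n\|_\infty\le C\,|\{0<V<\eta\}|^{1/14}+C_B\delta/\eta.$$

By Lemma 2.3, $\bar B\cap\{V^\delta=0\}$ is a compact subset of the relatively open set $\{\underline x<x<s(t)\}$. Lemma 2.1(iii), with $\ell$ arbitrarily small, shows that $z_n\to0$ uniformly there. On $\{V^\delta\ge\eta\}$ we have $z_n\le Aw$. Thus $z_n\le Aw+\varepsilon$ on $\bar B\setminus E$ for large $n$.

The maximum principle in $E$, applied to $z_n-Aw-H_n$, now gives $z_n\le Aw+\varepsilon+2\|H_n\|_\infty$ on $\bar B$. Evaluate this at $\zeta_n$ and let $n\to\infty$, $\delta\to0$, $\eta\to0$, and $\varepsilon\to0$, in this order. Since $V(\zeta)=0$, the assertion follows. $\square$

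Let $G_n=(L+n1_{\mathcal A})^{-1}:L^2(Q)\to\mathcal Y_0$. We have $|G_nh|\le G_n|h|$, and (2.1) gives $n\int_{\mathcal A}(G_n|h|)^2\le\|h\|^2$. Lemma 3.2 therefore implies
$$\sup_{\|h\|\le1}\sup_{\mathcal A}|G_nh|\to0.$$
By Lemma 2.1(i), $G_n$ converges in operator norm to some $G_D:L^2(Q)\to C(\bar Q)$, and $G_Dh=0$ on $Z$. This is the solution operator of the Dirichlet problem in $D$.

**Proposition 3.3.** *Let $m\in\mathcal M$ and $p\in L^2(Q)$. Among the following statements, (a) and (b) are equivalent, and (c) implies both.*

(a) *$p=G_D^*m$.*

(b) *There is $\vartheta\in\mathcal M$ such that (3.3) holds and $(p,Lv)=\langle m+\vartheta,v\rangle$ for all $v\in\mathcal Y_0$.*

(c) *$p=0$ a.e. on $\mathcal A$; $(p,Lv)=\langle m,v\rangle$ for all $v\in\mathcal Y_0$ vanishing near $Z$; and, for some $C$, $(|p|,Lv)\le C\|v\|_\infty$ for all $0\le v\in\mathcal Y_0$.*

*Proof.* Assume (a). By Lemma 2.1(i), $G_Dh=0$ if $h$ vanishes outside $\mathcal A$. Hence $p=0$ on $\mathcal A$. The same lemma, applied to $G_nLv-v$, gives $\|G_DLv-v\|_\infty\le\sup_{\mathcal A}|v|$. So
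$$|(p,Lv)-\langle m,v\rangle|\le\|m\|_{\mathcal M}\sup_{\mathcal A}|v|.$$
Since $v|_{\mathcal A}\in C_0(\mathcal A)$, the Hahn–Banach and Riesz theorems give (b).

If (b) holds, then $(p,h)=(p,LG_nh)=\langle m+\vartheta,G_nh\rangle\to\langle m,G_Dh\rangle$, which is (a).

Assume (c). Let $h\ge0$, $z_n=G_nh$, and $\varepsilon>0$. For large $n$, the function $\beta_\varepsilon(z_n)$ vanishes near $Z$. By (2.2), $w=z_n-\beta_\varepsilon(z_n)$ satisfies $0\le w\le2\varepsilon$ and $Lw\ge0$ a.e. in $D$. Hence
$$|(p,h)-\langle m,\beta_\varepsilon(z_n)\rangle|=|(p,Lw)|\le(|p|,Lw)\le2C\varepsilon.$$
Letting $n\to\infty$ and $\varepsilon\to0$ gives (a). $\square$

**Proposition 3.4.** *As $\tilde u\to u$ uniformly in $U_{ad}$,*
$$\big\|S(\tilde u)-S(u)-G_D\big((\tilde u-u)\hat y_{xx}\big)\big\|_\infty=o(\|\tilde u-u\|_\infty).$$
*Consequently $j(u)=J(S(u),u)$ is Fréchet differentiable relative to $U_{ad}$. The point $(y,u,\xi)$ is strongly stationary if and only if $j'(u)(\tilde u-u)\ge0$ for all $\tilde u\in U_{ad}$.*

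*Proof.* Let $t_n=\|u_n-u\|_\infty\to0$, $w_n=(y_n-y)/t_n$, and $h_n=(u_n-u)(\hat y_n)_{xx}/t_n$. Then $Lw_n=h_n+(\xi_n-\xi)/t_n$. Since $(\xi_n-\xi)w_n\le0$, Kato's inequality gives $L|w_n|\le|h_n|$. So $w_n$ is uniformly bounded. It vanishes on $\mathcal A\cap\mathcal A_n$, and thus tends to $0$ in $L^1(\mathcal A)$ by Lemma 2.2.

Points of $\mathcal A\cup\mathcal A_n$ accumulate only in $Z$. By Lemma 3.2, $|w_n|+G_n|h_n|\to0$ uniformly on $\mathcal A\cup\mathcal A_n$. Outside this set $L(w_n-G_nh_n)=0$, so $\|w_n-G_nh_n\|_\infty\to0$. The expansion follows from $G_n\to G_D$ and $\hat y_n\to\hat y$ in $\mathcal Y$.

Thus $j'(u)h=\nu\langle u,h\rangle_{\mathcal U}+(G_D^*F'(y),h\hat y_{xx})$, and Proposition 3.3 gives the last claim. $\square$

## 4. Penalized-relaxed problem

Fix $0\le\bar\lambda\in L^2(Q)$ and $R>\frac12r^2K^2|Q|$. Then $\frac12\|\Xi(u)\|^2\le\frac12r^2K^2|Q|<R$ for all $u\in U_{ad}$. For $\gamma\ge1$ and $\alpha_\gamma>0$, the approximating problem of [9] is

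$$\begin{cases}\min\ J(y,u)+\dfrac1{2\gamma}\|(\bar\lambda-\gamma y)^+\|^2\\[4pt] \text{subject to }u\in U_{ad},\ (2.3),\ \xi\ge0,\ (\xi,y)\le\alpha_\gamma,\ \tfrac12\|\xi\|^2\le R.\end{cases} \tag{P$_\gamma$}$$

All feasible $\hat y$ lie in one bounded subset of $\mathcal Y$. Hence the feasible states lie in one compact subset of $C(\bar Q)$, and $\|F'(y)\|_{\mathcal M}\le C$.

**Proposition 4.1.** *Problem (P$_\gamma$) has a solution. For each local solution $(y,u,\xi)$ there are $p,\mu\in L^2(Q)$ and $\rho,\kappa\ge0$ such that, with $\lambda=(\bar\lambda-\gamma y)^+$ and $\vartheta=\rho\xi-\lambda$,*

$$(p,L(u)v)=\langle F'(y),v\rangle+(\vartheta,v)\qquad\forall v\in\mathcal Y_0, \tag{4.1}$$
$$\nu\langle u,\tilde u-u\rangle_{\mathcal U}+\big(p,(\tilde u-u)\hat y_{xx}\big)\ge0\qquad\forall\tilde u\in U_{ad}, \tag{4.2}$$
$$p=\mu-\kappa\xi-\rho y,\qquad\mu\ge0,\qquad\mu\xi=0, \tag{4.3}$$
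$$\rho\big((\xi,y)-\alpha_\gamma\big)=0,\qquad\kappa\big(\tfrac12\|\xi\|^2-R\big)=0. \tag{4.4}$$

*Proof.* Existence follows from the compact embeddings of $\mathcal U$ and $\mathcal Y$. The state is a $C^1$-function of $(u,\xi)$, with derivative $G(\delta\xi+\delta u\,\hat y_{xx})$. After eliminating it, we minimize over the convex set $U_{ad}\times L^2(Q)_+$ subject to two scalar inequalities.

Move in the direction $(0,\Xi(u)-\xi)$ and put $w=y-S(u)$. The linearized constraint functions take the values $-(Lw,w)<\alpha_\gamma$ and at most $\frac12\|\Xi(u)\|^2<R$. This linearized Slater condition yields the multipliers $\rho,\kappa$ [17]. Set $p=G^*(F'(y)+\vartheta)$. $\square$

A feasible point of (P$_\gamma$) together with multipliers satisfying (4.1)–(4.4) is called a *KKT point*. Our $\rho$ is denoted by $r_\gamma$ in [9].

## 5. First-order optimality conditions for the limit problem

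We consider an arbitrary sequence of KKT points with $\gamma\to\infty$ and $\alpha_\gamma\to0$. The index $\gamma$ is omitted until Theorem 5.7, and $\gamma$ is taken large. Since $0\le\lambda-\gamma y^-\le\bar\lambda$, we may write (4.1) as

$$(p,Lv)=\langle\tilde m,v\rangle+(\tilde\vartheta,v),\qquad\tilde\vartheta=\rho\xi-\gamma y^-,\qquad\|\tilde m\|_{\mathcal M}\le C. \tag{5.1}$$

No bound on $\|u\|_{\mathcal U}$ is known yet. We write $N$ for generic quantities of the form $C(1+\|u\|_{\mathcal U})$.

**Lemma 5.1.** *The quantity $\Delta=\|y-S(u)\|_\infty$ tends to zero, and the following hold:*

(1) *$\kappa+\rho\alpha_\gamma+\gamma\|y^-\|^2\le C\Delta$;*

(2) *$\kappa\le C\rho^{-3/10}$ if $\rho>0$;*

(3) *$y^-=0$ if $r=0$, and $\rho^2\le C(1+\gamma\Delta)$ if $r>0$;*

(4) *$\rho(\xi,|y|)\to0$.*

*Proof.* Let $y^\circ=S(u)$ and $\xi^\circ=\Xi(u)$. Let $\tilde\xi\in\{\xi^\circ,\xi^\circ/2\}$ and let $\tilde y$ be the state of $(u,\tilde\xi)$. Test (5.1) with $w=y-\tilde y$, for which $Lw=\xi-\tilde\xi$. Inserting (4.3) and (4.4), we obtain

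$$(\mu,\tilde\xi)+\kappa(\xi,\xi-\tilde\xi)+\rho\big[\alpha_\gamma-(\tilde\xi,\tilde y)+(Lw,w)\big]+\gamma\|y^-\|^2+\gamma(y^-,\tilde y)=-\langle\tilde m,w\rangle. \tag{5.2}$$

By (4.4) and the choice of $R$, we have $\kappa(\xi,\xi-\tilde\xi)\ge\kappa/C$.

(1)–(2) For $\tilde\xi=\xi^\circ$ all terms on the left are nonnegative. This gives (1) and $\rho\|w_x\|^2\le C\Delta$. Since $\Delta\le C$, also
$$(Lw,w)\le(\xi,y)-(\xi^\circ,y)\le\alpha_\gamma+C\gamma^{-1/2}.$$
Lemma 2.1(iv) gives $\Delta^{13/3}\le C\|w_x\|^2$. Thus $\Delta\to0$ and $\rho\Delta^{10/3}\le C$, and (2) follows from (1).

(3) If $r=0$, then $L\hat y=\xi\ge0$, so $\hat y\ge0$. Let $r>0$ and $v=G\xi^\circ$. For $\tilde\xi=\xi^\circ/2$ we have $\tilde y=y^\circ-v/2$, and (5.2) gives
$$\tfrac\rho4(Lv,v)\le C+\tfrac\gamma2(y^-,v)\le C+C(\gamma\Delta)^{1/2}.$$
By (2.1) it suffices to bound $\|v\|$ from below, uniformly in $u$.

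The function $y^E=y^\circ-v$ is the state of $(u,0)$, and $v\ge-y^E$. Put $x_0=(\underline x+K)/2$ and
$$\Psi=A\big((x-x_0)^2+(6\bar u+2rK^2)t\big)^2-\varepsilon t,\qquad\varepsilon=\frac{rKe^{-\tau T}}{1+cT}.$$
On $(0,T)\times(\underline x,K)$ we have $L\Psi\ge-g=Ly^E$. For $A$ large and independent of $u$, we have $\Psi\ge y^E$ on the parabolic boundary of this rectangle. Hence $v\ge\Psi^-$ there, and $\Psi(t,x_0)<0$ for small $t>0$.

(4) We have $\rho(\xi,|y|)\le\rho\alpha_\gamma+C\rho\|y^-\|$, which tends to zero by (1) and (3). $\square$

The term $\tilde\vartheta$ has no pointwise sign relative to $p$. The next lemma will supply a sign after integration.

**Lemma 5.2.** *There is a constant $\Gamma\ge1$ such that*
$$\int\xi\,\chi(y^-)\le\Gamma\int\chi(y^-)$$
*for every nondecreasing Lipschitz function $\chi$ on $[0,\infty)$ with $\chi(0)=0$.*

*Proof.* Put $\chi_1(s)=e^s\chi(s)$, so that $\chi_1'\ge\chi_1$. Test (2.3) with $\chi_1(y^-)=\chi_1(\hat y^-)$. The terms containing $\hat y_t$ and $c\hat y$ contribute nonpositive amounts. Therefore
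$$\int(\xi-g)\chi_1(y^-)\le\int\chi_1(y^-)\big(-u\hat y_x^2+|b||\hat y_x|\big)\le C\int\chi_1(y^-).$$
Now use $\xi\ge0$ and $0\le y^-\le K$. $\square$

**Lemma 5.3.** *Let $q,f\in L^2(Q)$ and $m\in\mathcal M$, with $\|m\|_{\mathcal M}\le C$, satisfy $(q,Lv)=\langle m,v\rangle+(f,v)$ on $\mathcal Y_0$. For $0<k\le1$ there are $m_1\in\mathcal M$ and $0\le m_2\in\mathcal M$ such that*
$$(\beta_k(q),Lv)=\langle m_1-m_2,v\rangle+(f\beta_k'(q),v)\qquad\forall v\in\mathcal Y_0,$$
$$\|m_1\|_{\mathcal M}\le N,\qquad\tfrac12\|m_2\|_{\mathcal M}\le C+\int f\beta_k'(q).$$

*Proof.* Write $\beta=\beta_k$. First let $m\in L^2(Q)$. Then $q$ is the energy solution of
$$-q_t-(uq_x)_x-(bq)_x+cq=m+f,\qquad q(T)=0,$$
with zero lateral values. Testing with $\beta'(q)v$ gives the identity with
$$m_1=\beta'(q)m-(c-b_x)\big(q\beta'(q)-\beta(q)\big),\qquad m_2=u\beta''(q)q_x^2.$$
The bound on $m_1$ follows from (2.2) and $\|b_x\|_1\le N$. The bound on $m_2$ follows by testing with $\beta'(q)$, since $|bq\beta''q_x|\le\frac12u\beta''q_x^2+Ck$.

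In general, choose $m^n\in L^2(Q)$ with $m^n\to m$ weakly$^*$ and $\|m^n\|_1\le\|m\|_{\mathcal M}$. As $G:L^2(Q)\to C(\bar Q)$ is compact, $G^*(m^n+f)\to q$ in $L^2(Q)$. Pass to weak$^*$ limits of $m_1^n$ and $m_2^n$. $\square$

**Lemma 5.4.** *Let $r>0$ and $k=2\Gamma(\kappa+\rho^2/\gamma)+1/\gamma$. Then $k\to0$ and*

$$|(\beta_k(p),Lv)|\le N\|v\|_\infty\qquad\forall v\in\mathcal Y_0. \tag{5.3}$$

*If $\rho>0$, then also*

$$\gamma\|(y^--3k/\rho)^+\|_1\le C,\qquad\rho\|y^-\|_\infty\le3k+C\rho\gamma^{-2/5}. \tag{5.4}$$

*Proof.* Lemma 5.1 gives $k\to0$. Let $\chi=\beta_k'$ and $\psi=\chi(\rho y^--\kappa\xi)$. Distinguishing $y<0$ and $y\ge0$ in (4.3), we find
$$\psi\le\chi(p),\qquad\xi\psi=\xi\chi(p).$$
The monotonicity of $\chi$ and Lemma 5.2 give
$$\int(\xi-\Gamma)\psi\le\int(\xi-\Gamma)\chi(\rho y^--\kappa\Gamma)\le0.$$
Where $\psi>0$ we have $\rho y^->k$, and hence $\gamma y^-\ge2\Gamma\rho$. Consequently
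$$\rho\int\xi\chi(p)\le\rho\Gamma\int\psi\le\frac\gamma2\int y^-\chi(p).$$
Apply Lemma 5.3 to (5.1). It gives
$$\tfrac12\|m_2\|_{\mathcal M}+\frac\gamma2\int y^-\chi(p)\le C. \tag{5.5}$$
In particular $\|\tilde\vartheta\chi(p)\|_1\le C$, and (5.3) follows.

Let $\omega=(y^--3k/\rho)^+$. By Lemma 5.2, $\int_{\{\xi>2\Gamma\}}\omega\le\frac12\int\omega$. On $\{\omega>0,\ \xi\le2\Gamma\}$ we have $p\ge\rho y^--\kappa\xi\ge2k$, so $\chi(p)=1$. Thus
$$\int\omega\le2\int y^-\chi(p)\le C/\gamma$$
by (5.5). Finally, $\omega$ vanishes near $\partial_pQ$ and satisfies $L\omega\le rK$ weakly. Extend it by zero and apply Lemma 2.1(iii) with $\ell=\gamma^{-1/5}$. This gives $\|\omega\|_\infty\le C\gamma^{-2/5}$. $\square$

For the negative part of $p$ we need an auxiliary function.

**Lemma 5.5.** *Let $0<d\le1$, let $W$ be measurable with $0\le W\le12$, and let $h\ge0$ with $\|h\|\le1$. Let $z=d+z_1$, where $z_1\in\mathcal Y$ solves*
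$$Lz_1+\frac Wdz_1=h,\qquad z_1(0)=0,\qquad(z_1)_x=0\ \text{ on }(0,T)\times\partial\Omega.$$
*Then*
$$d\le z\le C,\qquad\frac1d\int Wz+d\int\frac{z_x^4}{z^3}\le C.$$

*Proof.* Comparison with the case $W=0$ gives $0\le z_1\le C$. The energy estimate gives $\|z_x\|\le C$. Integrating the equation then gives $\int Wz_1\le Cd$, and hence $\int Wz\le Cd$. It follows that
$$z_t=uz_{xx}+rxz_x+f,\qquad f=h-Wz_1/d-cz_1,\qquad\int f^2/z\le C/d.$$

Put $A_1=z_x/\sqrt z$, $A_2=z_{xx}/\sqrt z$, $A_3=z_x^2/z^{3/2}$, and $I(t)=\int_\Omega A_1^2$. The following identities hold for smooth positive $z$ with $z_x=0$ on $\partial\Omega$, and extend by density:
$$I'=\int_\Omega(A_3-2A_2)\frac{z_t}{\sqrt z},\qquad\int_\Omega uA_2A_3=\frac23\int_\Omega uA_3^2-\frac13\int_\Omega u_xA_1A_3.$$
The second one implies
$$\int_\Omega u(A_3-2A_2)A_2=-2\int_\Omega u\big(A_2-\tfrac23A_3\big)^2-\frac29\int_\Omega uA_3^2+\frac59\int_\Omega u_xA_1A_3.$$
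Young's inequality now gives
$$I'+\frac1C\int_\Omega(A_2^2+A_3^2)\le CI+C\int_\Omega\frac{f^2}z.$$
Since $I(0)=0$, Gronwall's lemma yields $\int A_3^2\le C/d$. $\square$

**Proposition 5.6** (approximate Kato inequality). *There are numbers $\varepsilon_\gamma\to0$ such that*

$$(|p|,Lv)\le C(1+\|u\|_{\mathcal U})\big(\|v\|_\infty+\varepsilon_\gamma\|Lv\|\big)\qquad\text{for all }0\le v\in\mathcal Y_0. \tag{5.6}$$

*Proof.* We may assume $\|Lv\|=1$. All terms $o(1)$ below are uniform in $v$.

If $r=0$, then $y\ge0$ and $\tilde\vartheta=\rho\xi\ge0$, while $p\le0$ on $\{\xi>0\}$. Hence $\pm\tilde\vartheta\beta_{1/\gamma}'(\pm p)\le0$. Lemma 5.3, applied to $\pm p$, and (2.2) give (5.6).

Let $r>0$, and let $k$ be as in Lemma 5.4. By (5.3) and (2.2), $(p^+,Lv)\le N\|v\|_\infty+Ck$. It remains to estimate $(p^-,Lv)$.

*Case 1: $\rho>\gamma^{7/18}$.* Lemma 5.1(2) gives
$$\kappa^2\gamma/\rho^2\le C\gamma\rho^{-13/5}\le C\gamma^{-1/90}.$$
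Therefore $l=k+3k\kappa\gamma/\rho^2$ tends to zero. On $\{p<-l,\ y<0\}$, (4.3) gives $\kappa\xi>l$. This forces $\kappa>0$ and $\rho\xi>3k\gamma/\rho$. Hence
$$-\tilde\vartheta\le\gamma(y^--3k/\rho)^+\qquad\text{on }\{p<-l\},$$
the inequality being trivial where $y\ge0$. Lemma 5.3, applied to $-p$ at level $l$, and (5.4) give $(p^-,Lv)\le N\|v\|_\infty+Cl$.

*Case 2: $\rho\le\gamma^{7/18}$.* By (5.4) and $\|y^-\|_\infty\le\Delta$, the number $\eta=(1+\rho)\|y^-\|_\infty$ tends to zero. Put $d=(\sqrt\eta+1/\gamma)/(1+\rho)$. Then
$$d\to0,\qquad\rho d\to0,\qquad\|y^-\|_\infty\le\sqrt\eta\,d\le d.$$

*Step 1: a function that is negative where $y<0$.* Let
$$\varphi(s)=1-((1-s)^+)^3,\qquad W=\varphi'(\hat y/d),\qquad h=|Lv|.$$
Take $z$ from Lemma 5.5 and put $a=z\varphi(\hat y/d)\in\mathcal Y$. For $s\ge-1$ we have
$$-7\le\varphi\le1,\qquad0\le\varphi'\le12,\qquad(\varphi')^2\le\varphi'|\varphi''|,\qquad\varphi^-\le s^-\varphi'.$$
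Using $Lz=h+cd-Wz_1/d$ and (2.3), we compute
$$La=\varphi\,Lz+\frac{Wz}d(\xi-g-c\hat y)+\frac{uz|\varphi''|}{d^2}\hat y_x^2-\frac{2uW}dz_x\hat y_x.$$
The last two terms sum to at least $-\bar uWz_x^2/z$. Since $W=0$ and $\varphi=1$ where $\hat y\ge d$, we obtain

$$La-Lv\ge-8(h+c)1_{\{\hat y<d\}}+\frac{Wz}d\Big(\xi-\frac X2\Big),\qquad X=2(rK+c+1)+2\bar ud\,\frac{z_x^2}{z^2}. \tag{5.7}$$

Lemma 5.5 and the properties of $\varphi$ give

$$\int\frac{Wz}dX^2\le C,\qquad a^-\le\sqrt\eta\,Wz\le C\sqrt\eta. \tag{5.8}$$

*Step 2: a positive substitute for $p^-$.* Put $k_1=2k+2\rho d$, $\theta=k_1+\rho d$, and $\Pi=\beta_k(p)-p+k_1$. By (2.2), (4.3), and $y\le\hat y$,

$$p^-+2\rho d\le\Pi\le p^-+k_1,\qquad\Pi\le\theta+\kappa\xi\ \text{ on }\{\hat y<d\}. \tag{5.9}$$

For $\delta>0$ let $w_\delta=v-\beta_\delta(v-a)$. Since $a\ge0$ on $\partial_pQ$, we have $w_\delta\in\mathcal Y_0$. Also $w_\delta\le v$, and $w_\delta\to w_0=\min(v,a)$ uniformly as $\delta\to0$. Integration by parts gives
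$$(1,Lw_\delta)=\int_\Omega w_\delta(T)+\int(c-b_x)w_\delta-\int_0^T\big[u(w_\delta)_x\big]_{\underline x}^{\bar x}\,dt\le N\|w_\delta\|_\infty+C.$$
Here the boundary term is at most the corresponding term for $v$, because $w_\delta\le v$ with equality on $\partial\Omega$. Together with (5.1) and (5.3), this yields
$$(\Pi,Lw_\delta)\le N\|w_\delta\|_\infty+Ck_1-(\tilde\vartheta,w_\delta).$$
On the other hand, (2.2) gives $Lw_\delta\ge Lv+\beta_\delta'(v-a)(La-Lv)$.

Now insert (5.7) and let $\delta\to0$. By (5.9), the first term on the right of (5.7) contributes at most $C(\theta+\kappa)$. By (5.8), $\|w_0\|_\infty\le\|v\|_\infty+C\sqrt\eta$. Thus

$$(\Pi,Lv)\le N(\|v\|_\infty+o(1))-(\tilde\vartheta,w_0)-\int_{\{a<v\}}\Pi\,\frac{Wz}d\Big(\xi-\frac X2\Big). \tag{5.10}$$

*Step 3: absorption.* Where $y<0$ we have $w_0=a<0$, so $(y^-,w_0)\le0$. Further, $w_0^-=a^-$ and $\{a<0\}\subset\{a<v\}$. Using $a^-\le Wz$ and $\Pi\ge2\rho d$, we get
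$$-(\tilde\vartheta,w_0)\le\rho(\xi,a^-)\le\int_{\{a<v\}}\Pi\,\frac{Wz}d\,\frac\xi2.$$
So the last two terms of (5.10) sum to at most
$$\int\Pi\,\frac{Wz}{2d}(X-\xi)^+.$$
Where this integrand is nonzero, $\hat y<d$ and $\xi<X$. There (5.9) and $X\ge1$ give $\Pi\le(\theta+\kappa)X$. By (5.8), the integral is at most $C(\theta+\kappa)=o(1)$. Since $|\Pi-p^-|\le k_1$, the proof is complete. $\square$

We are now in a position to prove the main result.

**Theorem 5.7.** *Let $r\ge0$, $F\in C^1(C(\bar Q))$, and $R>\frac12r^2K^2|Q|$. Let $\gamma\to\infty$ and $0<\alpha_\gamma\to0$ at arbitrary rates, and let $(y_\gamma,u_\gamma,\xi_\gamma,p_\gamma,\mu_\gamma,\rho_\gamma,\kappa_\gamma)$ be KKT points of (P$_\gamma$). Then $(u_\gamma)$ is bounded in $\mathcal U$, $(p_\gamma)$ is bounded in $L^2(Q)$, and*

$$\kappa_\gamma\to0,\qquad(\xi_\gamma,|p_\gamma|)\to0,\qquad(|\vartheta_\gamma|,y_\gamma^+)\to0. \tag{5.11}$$

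*Every subsequence has a further subsequence along which*
$$u_\gamma\to u^*\text{ in }\mathcal U,\qquad y_\gamma\to y^*\text{ in }C(\bar Q),\qquad\xi_\gamma\rightharpoonup\xi^*\text{ in }L^2(Q),$$
$$p_\gamma\to p^*\text{ in }L^2(Q),\qquad\vartheta_\gamma\to\vartheta^*\text{ in }\mathcal Y_0^*.$$
*The limit $(y^*,u^*,\xi^*)$ is strongly stationary for (P), with multipliers $p^*=G_D^*F'(y^*)$ and $\vartheta^*\in\mathcal M$, where $D=\{y^*>0\}$. In particular, $j'(u^*)(u-u^*)\ge0$ for all $u\in U_{ad}$.*

*Proof.* *Bounds.* Taking $v=G(u_\gamma)|p_\gamma|$ in (5.6) gives $\|p_\gamma\|\le C(1+\|u_\gamma\|_{\mathcal U})$. With a fixed $\tilde u$, (4.2) gives $\nu\|u_\gamma\|_{\mathcal U}^2\le C\|u_\gamma\|_{\mathcal U}+C\|p_\gamma\|$. So both sequences are bounded.

By (4.3),
$$(\xi_\gamma,|p_\gamma|)\le2R\kappa_\gamma+\rho_\gamma(\xi_\gamma,|y_\gamma|).$$
Also $(\lambda_\gamma,y_\gamma^+)\le\|\bar\lambda\|^2/\gamma$. Hence (5.11) follows from Lemma 5.1.

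Pass to a subsequence along which $u_\gamma\rightharpoonup u^*$ in $\mathcal U$, and $p_\gamma\rightharpoonup p^*$ and $|p_\gamma|\rightharpoonup\pi$ in $L^2(Q)$. Lemmas 2.2 and 5.1 give $y_\gamma\to y^*=S(u^*)$ uniformly. Therefore $\hat y_\gamma\rightharpoonup\hat y^*$ in $\mathcal Y$, $\xi_\gamma\rightharpoonup\xi^*=\Xi(u^*)$, and $F'(y_\gamma)\to F'(y^*)$ in $\mathcal M$. From now on $\mathcal A$, $Z$, and $D$ refer to $y^*$.

*Strong convergence of $|p_\gamma|$.* Let $h_\gamma\rightharpoonup0$ in $L^2(Q)$ and $v_\gamma=G(u_\gamma)h_\gamma$. Then $v_\gamma\rightharpoonup0$ in $\mathcal Y$. Let $\zeta$ be smooth, with $0\le\zeta\le1$ and $\zeta=0$ near $\partial_pQ$. By compactness,

$$\|v_\gamma\|_\infty\to0,\qquad\|L(u_\gamma)(\zeta v_\gamma)-\zeta h_\gamma\|\to0. \tag{5.12}$$

Apply (5.6) to the nonnegative functions $\zeta(\|v_\gamma\|_\infty\pm v_\gamma)$. This gives $(|p_\gamma|,\zeta h_\gamma)\to0$. The choice $h_\gamma=\zeta(|p_\gamma|-\pi)$ shows that $\zeta|p_\gamma|\to\zeta\pi$ in $L^2(Q)$.

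Next apply (5.6) to $G(u_\gamma)((1-\zeta)^2|p_\gamma|)$ and use Lemma 2.1(ii). We obtain
$$\|(1-\zeta)p_\gamma\|^2\le C|\{\zeta\ne1\}|^{1/14}+C\varepsilon_\gamma.$$
Hence $|p_\gamma|\to\pi$ in $L^2(Q)$. Now (5.11) gives $(\xi^*,\pi)=0$. Since $\xi^*>0$ a.e. on $\mathcal A$, we conclude that $p_\gamma\to0$ in $L^2(\mathcal A)$.

*Strong convergence of $p_\gamma$.* Let $B\subset D$ be compact. Then $y_\gamma\ge\delta>0$ on $B$ for large $\gamma$, so $\vartheta_\gamma\to0$ in $L^1(B)$ by (5.11). If $\zeta$ is supported in $B$, then (4.1) and (5.12) give $(p_\gamma,\zeta h_\gamma)\to0$. As before, $\zeta p_\gamma\to\zeta p^*$ in $L^2(Q)$. Thus $p_\gamma\to p^*$ in measure on $Q$. Since $|p_\gamma|$ converges in $L^2(Q)$, so does $p_\gamma$.

*Identification of the limit.* We have shown that $p^*=0$ on $\mathcal A$. For $v\in\mathcal Y_0$ vanishing near $Z$, (4.1) gives $(p^*,L(u^*)v)=\langle F'(y^*),v\rangle$ in the limit. For $0\le v\in\mathcal Y_0$, (5.6) gives $(|p^*|,L(u^*)v)\le C\|v\|_\infty$. This is condition (c) of Proposition 3.3. Hence $p^*=G_D^*F'(y^*)$, and (3.1) and (3.3) hold with a measure $\vartheta^*$. Comparing (4.1) with (3.1) shows that $\vartheta_\gamma\to\vartheta^*$ in $\mathcal Y_0^*$.

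Finally, (4.2) with $\tilde u=u^*$ gives $\limsup\|u_\gamma\|_{\mathcal U}\le\|u^*\|_{\mathcal U}$. So $u_\gamma\to u^*$ in $\mathcal U$, and (4.2) passes to the limit (3.2). The last assertion follows from Proposition 3.4. $\square$

*Remark 5.8.* Theorem 5.2 of [9] also asserts that $p_\gamma$ converges weakly in $L^2(0,T;H_0^1(\Omega))$ and that $\limsup(\vartheta_\gamma,p_\gamma)\le0$. We do not claim this for general $F$, and with Dirac data $p^*$ need not belong to that space. In the setting of [9], that is, for $r=0$ and the $L^2$-misfit, both assertions hold without (1.2). There $y_\gamma\ge0$ and $y^*>0$ in $Q$, so $\lambda_\gamma\to0$ in $L^2(Q)$ by dominated convergence. Since $(\xi_\gamma,p_\gamma)\le0$ by (4.3) and (4.4), we get $(\vartheta_\gamma,p_\gamma)\le\|\lambda_\gamma\|\|p_\gamma\|\to0$. The energy estimate for the adjoint equation then bounds $(p_\gamma)_x$ in $L^2(Q)$.

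## 6. Extensions

### 6.1. Several strikes and maturities

Consider finitely many puts with strikes $K_i\in\Omega$ and maturities $T_i\le T$. The $i$th state $y_i$ is defined on $Q_i=(0,T_i)\times\Omega$, with the coefficient $u_i(t,x)=u(t+T-T_i,x)$. Let $F$ be a $C^1$-functional on $\prod_iC(\bar Q_i)$. The calibration problem is the case
$$F=\frac12\sum_i\big(y_i(T_i,x_{obs})-y_{d,i}\big)^2.$$

Each option receives its own slack variable, penalty term, and constraints as in (P$_\gamma$). The parameters satisfy $\gamma_i\to\infty$, $0<\alpha_i\to0$, and $R_i>\frac12r^2K_i^2|Q_i|$. The KKT system consists of (4.1), (4.3), and (4.4) for each $i$, with $\partial_iF$ in place of $F'$, and of

$$\nu\langle u,\tilde u-u\rangle_{\mathcal U}+\sum_i\big(p_i,(\tilde u_i-u_i)(\hat y_i)_{xx}\big)_{L^2(Q_i)}\ge0\qquad\forall\tilde u\in U_{ad}. \tag{6.1}$$

Strong stationarity means (3.1) and (3.3) for each $i$, together with (6.1).

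**Corollary 6.1.** *The conclusions of Theorem 5.7 hold for this problem, option by option.*

*Proof.* Lemmas 5.1–5.5 and Proposition 5.6 do not use (4.2). They use $F$ only through the bound $\|F'(y)\|_{\mathcal M}\le C$. Hence they apply to each $i$ and give $\|p_i\|\le C(1+\|u\|_{\mathcal U})$. Then (6.1) bounds $u$, and $\partial_iF$ converges in norm along the subsequence. The remaining steps in the proof of Theorem 5.7 apply to each $i$ separately, with (6.1) in place of (4.2). $\square$

### 6.2. Failure of the decay assumption

The pointwise case cannot be treated in general by retaining (1.2).

**Proposition 6.2.** *Let $F(y)=\frac12(y(T,x_{obs})-y_d)^2$ with $x_{obs}\in\Omega$. Consider a convergent sequence as in Theorem 5.7 with $y^*(T,x_{obs})<y_d$. Then*
$$\liminf\kappa_\gamma^2(1+\rho_\gamma)>0.$$
*If $r>0$, or if the first condition in (1.2) holds, then $\kappa_\gamma\gamma\ge\gamma^{3/4}$ for all large $\gamma$.*

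*Proof.* For large $\gamma$ we have $y_d-y_\gamma(T,x_{obs})\ge a_0>0$. For small $\ell$, take a smooth $\zeta$ supported in the cylinder $Q_\ell$ with top center $(T,x_{obs})$, such that $\zeta(T,x_{obs})=1$ and $|L\zeta|\le C\ell^{-2}$. Put $h=|L\zeta|$ and $v=Gh$. Then $v\ge|\zeta|$, and $v=0$ for $t\le T-\ell^2$. Moreover,
$$\|h\|\le C\ell^{-1/2},\qquad\|h\|_1\le C\ell,\qquad\|v\|\le\ell^2\|v_t\|\le C\ell^{3/2}.$$
By (4.1) and (4.3),
$$a_0\le\rho_\gamma(\xi_\gamma,v)-(p_\gamma,h)\le\rho_\gamma(\xi_\gamma,v)+(\kappa_\gamma\xi_\gamma+\rho_\gamma y_\gamma,h)\le C\big(\rho_\gamma\ell+\kappa_\gamma\ell^{-1/2}\big).$$
Choosing $\ell=\varepsilon/(1+\rho_\gamma)$ with a small fixed $\varepsilon$ proves the first claim. Under either additional hypothesis, Lemma 5.1(1) or (3) gives $\rho_\gamma=o(\sqrt\gamma)$. The second claim follows. $\square$
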